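# The Optimal Convergence Factor for Monotone Symmetric Linear Variational Inequalities with Quadratic Growth at a Unique Solution

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how fast a symmetric linear variational inequality with a positive semidefinite matrix can be solved by matrix-vector products and projections, assuming that its objective grows quadratically away from the solution set. Let $\kappa\ge2$ be the ratio of a bound on the norm of the matrix to the growth constant. For problems with a unique solution, we determine the best dimension-free convergence factor of deterministic methods exactly, for every such $\kappa$. It equals $1-(\omega_*+o(1))/\sqrt\kappa$ as $\kappa\to\infty$, where $\omega_*=0.949\ldots$ solves $\omega\exp(\pi\omega/4)=2$. A method with one product and one projection per iteration attains it. For arbitrary solution sets we attain $0.828\ldots$ in place of $\omega_*$. A self-adaptive rule gives the same leading iteration counts without knowledge of the growth constant.

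**Keywords**—Symmetric linear variational inequalities, Projection method, Quadratic growth, Optimal convergence factor, Self-adaptive rule.

## 1. INTRODUCTION

Consider a nonempty closed convex set $\Omega\subset\mathbb R^n$, a symmetric positive semidefinite matrix $H$, and a vector $c$. The monotone symmetric linear variational inequality asks for $x^*\in\Omega$ with

$$(x-x^*)^T(Hx^*+c)\ge0,\qquad\forall x\in\Omega.\tag{1}$$

Equivalently, $x^*$ minimizes $f(x)=\frac12x^THx+c^Tx$ over $\Omega$. We assume that the solution set $S$ is nonempty and write $f^*$ for the minimum. The projection $P_\Omega$ satisfies

$$(z-P_\Omega[z])^T(w-P_\Omega[z])\le0,\qquad\forall z\in\mathbb R^n,\ w\in\Omega,\tag{2}$$

and $S$ is the zero set of the residual

$$e(x,\beta)=x-P_\Omega[x-\beta(Hx+c)],\qquad\beta>0.\tag{3}$$

He's projection and contraction method [1,2] moves along $-e(x,\beta)$. It needs only products with $H$ and projections on $\Omega$, but its speed is sensitive to $\beta$. Liao and Wang [3] adjusted $\beta$ during the iteration, proved global convergence, and observed nearly the speed of a well-tuned parameter. Their work raises two questions. What is the best speed that any method built from these two operations can have? Can it be reached without tuning?

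Since $H$ may be singular, linear convergence for (1) is usually derived from an error bound [4] or from the essentially equivalent quadratic growth condition [5]. Throughout the paper we assume

$$\|H\|\le L,\qquad f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,S)^2\quad\forall x\in\Omega,\qquad\kappa:=\frac L\mu\ge2.\tag{4}$$

Such a $\mu>0$ exists for every bounded polyhedron $\Omega$. Unbounded polyhedra are treated in Remark 2. We say that a method has *convergence factor* $\rho$ on a class of problems if, from any starting point $\tilde x$, it uses $N$ products and $N$ projections to produce a point $x$ with

$$\operatorname{dist}(x,S)\le C\rho^N\operatorname{dist}(\tilde x,S).\tag{5}$$

This must hold for every $N$, with $C$ depending only on $\kappa$.

Accelerated methods have factors $1-(\omega+o(1))/\sqrt\kappa$. Table 1 lists the best values of $\omega$ known to us under (4), with rates for $f$ converted to rates for the distance. In the other direction, the lower bound for linear equations [10] gives only $\omega\le2$.

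Table 1. The constant $\omega$ under quadratic growth (larger is faster). The four earlier methods also apply to nonquadratic $f$.

| Method | Solution set | $\omega$ |
|---|---|---|
| Restarted fast gradient method [6] | arbitrary | 0.184 |
| Constant momentum [7] | arbitrary | 0.192 |
| OptISTA [8], restarted optimally | arbitrary | 0.260 |
| Heavy ball scheme [9] | one point | 0.293 |
| Theorem 2(ii) | arbitrary | 0.828 |
| Theorem 2(i), optimal by Theorem 3 | one point | 0.949 |

We close this gap for problems with a unique solution. Put

$$\varphi=\arcsin\frac1{\sqrt\kappa},\qquad m=\Big\lfloor\frac\pi{2\varphi}\Big\rfloor,\qquad\nu=-\frac{\cos((m+1)\varphi)}{\cos((m-1)\varphi)}\in(0,1],\tag{6}$$

and let $\rho_*=\rho_*(\kappa)$ be the root in $(0,1)$ of

$$(1-\rho)^2=\frac4\kappa\,\rho^{m+1}\,\frac{\rho+\nu}{1+\nu\rho}.\tag{7}$$

For example, $\rho_*(2)=1/2$ and $\rho_*(4)=(\sqrt5-1)/2$. Our main result is that **$\rho_*$ is the smallest convergence factor of any deterministic method on the problems that satisfy (4) and have a unique solution**. Here $H$ and $\Omega$ are accessed only through products and projections, and the dimension is unrestricted.

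For large $\kappa$, constraints therefore raise the worst-case number of products by a factor of about $2/\omega_*\approx2.1$. Moreover, the factor $1-1/\sqrt\kappa$ is attainable for every smooth strongly convex objective with convex constraints [11]. Since $\omega_*<1$, quadratic growth cannot replace strong convexity in that result, even for quadratic objectives.

For arbitrary solution sets we attain the factor

$$\hat\rho=\frac{(1+\sqrt2)\sqrt{\hat\kappa}-1}{(1+\sqrt2)\sqrt{\hat\kappa}+1},\qquad\hat\kappa=\kappa+1-\sqrt2.\tag{8}$$

The best $\omega$ for this larger class thus lies between $2(\sqrt2-1)$ and $\omega_*$. We do not determine it.

Several tools are borrowed. Errors are measured in norms that depend on $H$, as in [2,3]. Summing inequalities against an exponentially weighted convolution kernel comes from the theory of integral quadratic constraints [12]. The lower bound uses the classical tridiagonal chain and resisting oracle [10,13]. Minimal supports are a standard device for copositive matrices [14], and restarts with a tested growth estimate appear in [15]. The new ingredient is a Toeplitz form whose nonnegative zeros produce methods and whose copositivity produces hard problems.

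Section 2 presents a family of methods, and Section 3 selects its weights. Section 4 proves the lower bound. Section 5 gives the self-adaptive rule, and Section 6 concludes.

Superscripts on vectors are indices. We write $\langle u,v\rangle=u^Tv$ and $\|v\|_G^2=v^TGv$ for positive semidefinite $G$. Multiplying $H$ and $c$ by $4/L$ changes neither $S$ nor $\kappa$. The method and the proofs in Sections 2–4 use this scaling, so that $L=4$ and $\mu=4/\kappa$.

## 2. A MULTISTEP PROJECTION METHOD

For $\rho\in(0,1)$, let $\delta=(1-\rho)^2/\rho$ and $\zeta=\rho^{-1}-\rho$. Define the symmetric Toeplitz matrix

$$T_{ij}=\zeta\,\mathbf 1_{i=j}+\delta\rho^{-|i-j|}-\mu\rho^{|i-j|},\qquad i,j\in\mathbb Z.\tag{9}$$

Let $\eta$ be a nonzero nonnegative sequence with $\eta_j=0$ for $j\le0$. We call $(\rho,\eta)$ *admissible* if $\sum_j\rho^{-j}\eta_j<\infty$ and $\eta^TT\eta=0$. Scale such an $\eta$ so that $(\sum_j\rho^j\eta_j)(\sum_j\rho^{-j}\eta_j)=1$, and put

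$$R_j=\sum_i\eta_i\eta_{i+j}=R_{-j},\qquad\theta=\sum_{j\in\mathbb Z}R_j\rho^{|j|}.$$

The scaling says that $\sum_jR_j\rho^j=1$. Hence $\theta\le1$ and $\sum_jR_j\rho^{-|j|}=2-\theta$, and admissibility reads

$$\zeta R_0+\delta(2-\theta)=\mu\theta.\tag{10}$$

The parameters of the method are

$$a=\frac{\mu\theta}4\cdot\frac{1+\rho}{1-\rho},\qquad b=a-R_0,\qquad\beta=\frac2{4a-\mu R_0}.\tag{11}$$

Eliminating $R_0$ by (10), we get

$$a>b=\frac{1-\rho}{1+\rho}\Big(2-\theta+\frac{\mu\theta}4\Big)\ge\frac{1-\rho}{1+\rho}.\tag{12}$$

In particular $a>R_0$, so $\beta>0$.

**A Multistep Projection Method**

STEP 0. Take an admissible pair $(\rho,\eta)$ and $x^0\in\Omega$. Put $x^k=p^k=q^k=x^0$ for all $k\le0$. Set $k:=1$.

STEP 1. With $s^k=\sum_{j\ge1}\rho^jR_jx^{k-j}$, form

$$y^k=s^k+\frac{b\rho}{1-\rho}p^{k-1}+\frac{a\rho}{1+\rho}q^{k-1},\qquad z^k=\beta\Big(\mu s^k+\frac{4a\rho}{1+\rho}q^{k-1}\Big).$$

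STEP 2. Compute $x^k=P_\Omega[z^k-\beta(Hy^k+c)]$.

STEP 3. Update

$$p^k=(1-\rho)x^k+\rho p^{k-1},\qquad q^k=(1+\rho)x^k-\rho q^{k-1}.$$

Increase $k$ by one and return to Step 1.

REMARK 1. An iteration costs one product and one projection. If $\eta$ is supported on $\{1,\dots,m\}$, then $s^k$ involves the last $m-1$ iterates. If $\eta$ is *geometric*, meaning that $\eta_j$ is proportional to $r^j$ for $j\ge1$ with $0<r<\rho$, then $s^{k+1}=\rho r(R_0x^k+s^k)$. In that case only three vectors are carried between iterations.

For the analysis, fix $x^*\in S$ and $N\ge0$, and set

$$g^k=\frac2\beta(x^k-z^k),\quad a_N=\frac{a\rho^{-2N}}{(1+\rho)^2},\quad b_N=\frac{b\rho^{-2N}}{(1-\rho)^2},\quad C_0=\frac{4(f(x^0)-f^*)}{1-\rho^2}.$$

The growth condition will be applied only at the averages

$$v^i=\frac1{\lambda_i}\sum_{k\le N}\eta_{i-k}\rho^{-k}x^k\in\Omega,\qquad\lambda_i=\sum_{k\le N}\eta_{i-k}\rho^{-k},$$

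where $i$ runs over the integers with $\lambda_i>0$. The series below converge absolutely, because $\eta$ is summable, $\sum_{k\le N}\rho^{-k}<\infty$, and only finitely many distinct iterates occur.

LEMMA 1. *For every $w\in\mathbb R^n$,*

$$\sum_{k=1}^N\rho^{-2k}\langle x^k-w,g^k\rangle=4a_N\|q^N-w\|^2-\mu\sum_i\lambda_i^2\|v^i-w\|^2.\tag{13}$$

*Moreover, for all $w^1,\dots,w^N\in S$,*

$$\sum_{k=1}^N\rho^{-2k}\langle x^k-w^k,g^k\rangle+\mu\sum_i\lambda_i^2\operatorname{dist}(v^i,S)^2+b_N\|p^N-x^*\|_H^2-a_N\|q^N-x^*\|_H^2\le C_0.\tag{14}$$

PROOF. For a bounded even sequence $E$, let

$$\Lambda_E^k=E_0(x^k-w)+2\sum_{j\ge1}\rho^jE_j(x^{k-j}-w).$$

Write $\Lambda_+^k$ for the choice $E_j=1$ and $\Lambda_-^k$ for $E_j=(-1)^j$. Step 3 gives

$$p^k=(1-\rho)\sum_{j\ge0}\rho^jx^{k-j},\qquad q^k=(1+\rho)\sum_{j\ge0}(-\rho)^jx^{k-j}.$$

We claim that

$$g^k=4a\Lambda_-^k-\mu\Lambda_R^k,\qquad2(y^k-w)=\Lambda_R^k+b\Lambda_+^k-a\Lambda_-^k.\tag{15}$$

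For $w=0$, this follows from Step 1 and (11). The coefficients of $w$ agree because (11) and (12) give

$$4a\frac{1-\rho}{1+\rho}-\mu\theta=0,\qquad\theta+b\frac{1+\rho}{1-\rho}-a\frac{1-\rho}{1+\rho}=2.$$

These two relations also show that (15) holds for $k\le0$, with $g^k=0$ and $y^k=x^0$.

For $G=I$ or $G=H$, symmetry yields

$$\sum_{k\le N}\rho^{-2k}\langle x^k-w,G\Lambda_E^k\rangle=\sum_{k,l\le N}E_{k-l}\,\rho^{-k-l}\langle x^k-w,G(x^l-w)\rangle.$$

For $E_j=1$, $(-1)^j$, and $R_j$, the right-hand side is, respectively,

$$\frac{\rho^{-2N}}{(1-\rho)^2}\|p^N-w\|_G^2,\qquad\frac{\rho^{-2N}}{(1+\rho)^2}\|q^N-w\|_G^2,\qquad\sum_i\lambda_i^2\|v^i-w\|_G^2.\tag{16}$$

The first relation in (15), with $G=I$, now gives (13).

Next, let $D(x)=\langle x-x^*,Hx^*+c\rangle$. Then $D\ge0$ on $\Omega$ and

$$f(x)-f^*=D(x)+\tfrac12\|x-x^*\|_H^2.\tag{17}$$

Since $\lambda_i\le\rho^{-i}\sum_j\rho^j\eta_j$, the scaling of $\eta$ gives $\sum_i\lambda_i\eta_{i-k}\le\rho^{-k}$. Hence

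$$\sum_i\lambda_i^2D(v^i)=\sum_{k\le N}\rho^{-k}D(x^k)\sum_i\lambda_i\eta_{i-k}\le\sum_{k\le N}\rho^{-2k}D(x^k).\tag{18}$$

Put

$$\psi_k=2D(x^k)+2\langle x^k-x^*,H(y^k-x^*)\rangle.$$

Use the second relation in (15), together with (16) for $G=H$ and $w=x^*$. Then (18), (17), and (4) give

$$\sum_{k\le N}\rho^{-2k}\psi_k\ge\mu\sum_i\lambda_i^2\operatorname{dist}(v^i,S)^2+b_N\|p^N-x^*\|_H^2-a_N\|q^N-x^*\|_H^2.\tag{19}$$

For $k\le0$, (17) gives $\psi_k\le4(f(x^0)-f^*)$. These terms therefore contribute at most $C_0$ to the left-hand side.

For $1\le k\le N$, (17) shows that $D(w^k)=0$ and $Hw^k=Hx^*$. Thus, by (2) and Step 2,

$$\psi_k=2\langle x^k-w^k,Hy^k+c\rangle\le-\langle x^k-w^k,g^k\rangle.$$

Substituting these bounds into (19) proves (14). ∎

When there are many solutions, the points $w^k$ must be chosen with care.

LEMMA 2. *Suppose that $S$ is a single point or that $\eta$ is geometric. Then there are $w^1,\dots,w^N\in S$ such that*

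$$\sum_{k=1}^N\rho^{-2k}\langle x^k-w^k,g^k\rangle+\mu\sum_i\lambda_i^2\operatorname{dist}(v^i,S)^2\ge4a_N\operatorname{dist}(q^N,S)^2.\tag{20}$$

PROOF. If $S=\{x^*\}$, this is (13) with $w=x^*$.

Let $\eta$ be geometric with ratio $r$. Put $\sigma=\rho r$ and $\bar x^k=(1-\sigma)\sum_{j\ge0}\sigma^jx^{k-j}$. Then

$$v^i=\bar x^{\min\{i-1,N\}},\qquad s^k=\frac{R_0\sigma}{1-\sigma}\bar x^{k-1},\qquad\theta=R_0\frac{1+\sigma}{1-\sigma}.$$

With $d^k=q^k-\bar x^k$, Step 1 and (11) give

$$z^k=\bar x^{k-1}+\frac{\rho(1+\sigma)}{\rho+\sigma}d^{k-1}.$$

Since $x^k=z^k+\beta g^k/2$, it follows that

$$d^k=\rho\sigma d^{k-1}+(\rho+\sigma)\frac\beta2g^k,\qquad\bar x^k-\bar x^{k-1}=(1-\sigma)\Big(\frac{\rho(1+\sigma)}{\rho+\sigma}d^{k-1}+\frac\beta2g^k\Big).$$

All coefficients here are positive, and $d^0=0$. The vector $q^N-v^i$ is the sum of $d^N$ and some of the increments $\bar x^k-\bar x^{k-1}$. Therefore

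$$q^N-v^i=\sum_{k=1}^N\alpha_{ik}g^k,\qquad\alpha_{ik}\ge0,\tag{21}$$

with coefficients that do not depend on the iterates.

Neither (13) nor (21) uses Step 2. Both hold for arbitrary $g^1,\dots,g^N$ if we define $x^k=z^k+\beta g^k/2$. Comparing the quadratic and the linear terms in $w$ in (13), we obtain

$$\mu\sum_i\lambda_i^2=4a_N,\qquad2\mu\sum_i\lambda_i^2\alpha_{ik}=\rho^{-2k}.\tag{22}$$

Let $\bar v^i=P_S[v^i]$ and $w^k=2\mu\rho^{2k}\sum_i\lambda_i^2\alpha_{ik}\bar v^i$. By (22), $w^k$ is a convex combination of solutions, so $w^k\in S$. By (21),

$$\sum_{k=1}^N\rho^{-2k}\langle w^k,g^k\rangle=2\mu\sum_i\lambda_i^2\langle\bar v^i,q^N-v^i\rangle.$$

Subtracting this from (13) with $w=0$, and using (22), gives

$$\sum_{k=1}^N\rho^{-2k}\langle x^k-w^k,g^k\rangle=\mu\sum_i\lambda_i^2\big(\|q^N-\bar v^i\|^2-\|v^i-\bar v^i\|^2\big).$$

As $\|q^N-\bar v^i\|\ge\operatorname{dist}(q^N,S)$, inequality (20) follows. ∎

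THEOREM 1. *Assume (4) and let $(\rho,\eta)$ be admissible. If $S$ is a single point or $\eta$ is geometric, then*

$$\operatorname{dist}(x^k,S)^2\le\frac{16\,\rho^{2k}}{L(1-\rho)^2}\big(f(x^0)-f^*\big),\qquad k\ge0.\tag{23}$$

PROOF. The statement is invariant under scaling, so let $L=4$. By (10), $(1-\rho)^2\le\delta\le\mu$, and the case $k=0$ follows from (4).

Let $\bar q^N=P_S[q^N]$. Since $H\bar q^N=Hx^*$, Lemmas 1 and 2 give

$$b_N\|p^N-x^*\|_H^2+a_N\|q^N-\bar q^N\|_{4I-H}^2\le C_0,\qquad N\ge0.\tag{24}$$

For $k\ge1$, put $w=(\bar q^k+\rho\bar q^{k-1})/(1+\rho)\in S$. By Step 3,

$$x^k-x^*=\frac{(p^k-x^*)-\rho(p^{k-1}-x^*)}{1-\rho},\qquad x^k-w=\frac{(q^k-\bar q^k)+\rho(q^{k-1}-\bar q^{k-1})}{1+\rho}.$$

Apply $\|u+v\|_G^2\le2\|u\|_G^2+2\|v\|_G^2$, the inequality $a>b$, and (24) for $N=k$ and $N=k-1$. We get

$$4\|x^k-w\|^2=\|x^k-x^*\|_H^2+\|x^k-w\|_{4I-H}^2\le\frac{4C_0}b\rho^{2k}.$$

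Now (12) gives (23). ∎

REMARK 2. Suppose that the growth inequality holds only when $\operatorname{dist}(x,S)\le\bar d$. Then (23) remains true provided its right-hand side at $k=0$ is less than $\bar d^{\,2}$. To see this, move the initial point along the segment from $P_S[x^0]$ to $x^0$. The quantity $\max_{k\le N}\operatorname{dist}(x^k,S)$ varies continuously and starts at zero. Whenever it is at most $\bar d$, the proof applies and shows that it is less than $\bar d$. So it never reaches $\bar d$.

For any polyhedron and any $\bar d$, this local growth condition holds with some $\mu>0$. This follows from (17) and Hoffman's bound [16] for $S=\{x\in\Omega:Hx=Hx^*,\ D(x)\le0\}$.

REMARK 3. Theorem 1 also holds for minimizing $f+\Phi$ under quadratic growth, where $\Phi$ is closed, proper, and convex, as in the lasso. Scale $\Phi$ along with $f$, replace $P_\Omega$ by the proximal map of $\beta\Phi$, and add $\Phi(x)-\Phi(x^*)$ to $D(x)$. The equality in (18) becomes Jensen's inequality, and the subgradient inequality replaces (2).

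## 3. THE CHOICE OF THE WEIGHTS

We first record some properties of $\rho_*$. The left-hand side of (7) decreases from $1$ to $0$ on $[0,1]$, and the right-hand side increases from $0$. So the root exists and is unique.

As $\pi/(2\varphi)$ runs from $m$ to $m+1$, the number $\nu$ decreases from $1$ to $0$, because $(1-\nu)/(1+\nu)=\cot(m\varphi)\cot\varphi$. Hence the right-hand side of (7) is continuous and decreasing in $\kappa$, and $\rho_*(\kappa)$ is continuous and increasing.

Finally, write $\rho_*=1-\omega/\sqrt\kappa$. Equation (7) gives $4\rho_*^{m+2}\le\omega^2\le4\rho_*^{m+1}$, where $m=\frac\pi2\sqrt\kappa+O(1)$. As $\kappa\to\infty$, therefore, $\omega$ tends to the positive root $\omega_*$ of $\omega^2=4\exp(-\pi\omega/2)$.

The first part of the next lemma supplies the optimal method. The second part supplies the lower bound.

LEMMA 3. *Let $\rho=\rho_*$. Put $\eta_j=\cos((2j-m-1)\varphi)$ for $1\le j\le m$ and $\eta_j=0$ otherwise. Then*

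(i) *$(\rho_*,\eta)$ is admissible;*

(ii) *$\xi^TT\xi\ge0$ for every finitely supported nonnegative sequence $\xi$.*

PROOF. Write $\chi_j=\cos j\varphi$. For $1\le l\le m$, let $h_j=\chi_{2j-l-1}$. Let $\eta^{(l)}$ equal $h$ on $\{1,\dots,l\}$ and vanish elsewhere. These $l$ entries are positive, and $\eta^{(m)}=\eta$.

Since $\mu=2-2\cos2\varphi$, both $t=\rho$ and $t=1/\rho$ satisfy

$$(\mu+\delta)h_j=(t+t^{-1})h_j-h_{j-1}-h_{j+1}.$$

Summation by parts gives, for $1\le i\le l+1$,

$$(\mu+\delta)\sum_{j=1}^lt^{|i-j|}h_j=(t^{-1}-t)h_i+(t^{i-1}+t^{l-i})(t\chi_{l-1}-\chi_{l+1}).\tag{25}$$

Put

$$A_l=\chi_{l-1}-\rho\chi_{l+1}>0,\qquad B_l=\rho^l(\rho\chi_{l-1}-\chi_{l+1})/A_l.$$

We compute $T\eta^{(l)}$ from (9) and (25). For $1\le i\le l$ the terms in $h_i$ cancel, and

$$(\mu+\delta)(T\eta^{(l)})_i=\rho^{-l}(\rho^{i-1}+\rho^{l-i})A_l\,(\delta-\mu B_l).\tag{26}$$

Equation (7) says exactly that $\delta=\mu B_m$. So $T\eta$ vanishes on the support of $\eta$, which proves Part (i).

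Two further facts are needed for Part (ii). First, (25) with $l=m$ and $i=m+1$ gives $(T\eta)_{m+1}=-\zeta\chi_{m+1}>0$. The off-diagonal entries of $T$ increase with $|i-j|$, and $\eta$ is symmetric about its midpoint. Hence

$$(T\eta)_i\ge0,\qquad\forall i\in\mathbb Z.\tag{27}$$

Second, the recurrence $\chi_{j-1}+\chi_{j+1}=2\chi_1\chi_j$ implies

$$\chi_{l-1}\chi_l+\chi_{l+1}\chi_{l+2}+\chi_{l-1}\chi_{l+2}=(3-\mu)\chi_l\chi_{l+1}.$$

Using this identity, we find

$$B_{l+1}-B_l=\frac{\rho^{l+1}(1-\rho)(\mu+\delta)\chi_l\chi_{l+1}}{A_lA_{l+1}}\ge0,\qquad1\le l<m.$$

Thus $\mu B_l\le\delta$, and (26) gives

$$(T\eta^{(l)})_i\ge0,\qquad1\le i\le l\le m.\tag{28}$$

Suppose now that $\xi\ge0$ and $\xi^TT\xi<0$, with the number $l$ of nonzero entries as small as possible. Move these entries, in order, to the positions $1,\dots,l$. This does not increase the form, because the off-diagonal entries of $T$ increase with $|i-j|$.

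If $l\ge m$, write $\xi=\xi'+t\eta$, where $t>0$ is the largest number for which $\xi'\ge0$. By Part (i) and (27), $\xi'^TT\xi'\le\xi^TT\xi<0$. But $\xi'$ has fewer nonzero entries than $\xi$, a contradiction.

If $l<m$, replace $\xi$ by a minimizer of the form over the unit simplex on $\{1,\dots,l\}$. The minimum is negative, so all $l$ entries are positive by the minimality of $l$. The optimality conditions then give $(T\xi)_i=\xi^TT\xi<0$ for $1\le i\le l$. Hence $\xi^TT\eta^{(l)}<0$, which contradicts (28). ∎

We shall use the standard inequality for a projected gradient step [17, Lemma 2.3]. With $e(x):=e(x,1/L)$, it states that

$$f(x-e(x))-f(w)\le L\langle e(x),x-w\rangle-\frac L2\|e(x)\|^2,\qquad\forall x\in\mathbb R^n,\ w\in\Omega.\tag{29}$$

THEOREM 2. *Assume (4), let $\tilde x\in\mathbb R^n$, and start the method at $x^0=\tilde x-e(\tilde x)$. Then*

$$\operatorname{dist}(x^k,S)\le\frac{\sqrt8}{1-\rho}\,\rho^k\operatorname{dist}(\tilde x,S),\qquad k\ge0,$$

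*in each of the following cases.*

(i) *$S$ is a single point, $\rho=\rho_*$, and $\eta$ is as in Lemma 3.*

(ii) *$S$ is arbitrary, $\rho=\hat\rho$, and $\eta$ is geometric with ratio $r=(\sqrt{\hat\kappa}-1)/(\sqrt{\hat\kappa}+1)$.*

PROOF. By (29), $f(x^0)-f^*\le\frac L2\operatorname{dist}(\tilde x,S)^2$. In view of Theorem 1 and Lemma 3, it remains to check admissibility in case (ii).

We have $0<r<\rho$. Put $X=(1-\rho)/(1+\rho)$ and $Z=(1-r)/(1+r)$. Since $R_j=R_0r^{|j|}$,

$$\frac{\eta^TT\eta}{R_0}=\zeta+\delta\frac{\rho+r}{\rho-r}-\mu\frac{1+\rho r}{1-\rho r}=\frac{4XZ}{Z-X}-\frac4\kappa\cdot\frac{1+XZ}{X+Z}.$$

Here $Z=\hat\kappa^{-1/2}$ and $X=(\sqrt2-1)Z$. Both terms on the right equal $4Z/\sqrt2$, so their difference vanishes. ∎

## 4. A MATCHING LOWER BOUND

In this section $\rho=\rho_*$. The hard example is the discrete obstacle problem

$$\min\ f_M(x)=\frac12\sum_{i=1}^M(x_i-x_{i-1})^2\quad\text{subject to}\quad0\le x_i\le\rho^i,\quad1\le i\le M,\tag{30}$$

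where $x_0=1$ is fixed. Its Hessian $H_M$ is tridiagonal with eigenvalues in $[0,4]$, and its linear term is $-x_1$.

LEMMA 4. *Let $x_i^*=\rho^i$. Every feasible point of (30) satisfies*

$$f_M(x)-f_M(x^*)\ge\frac\mu2\|x-x^*\|^2.$$

PROOF. Let $U$ be the set of sequences $(u_i)_{i\ge0}$ with $u_0=0$ and $0\le u_i\le\rho^i$. We first show that

$$J(u):=\sum_{i\ge1}\big[(u_i-u_{i-1})^2+2\delta\rho^iu_i-\mu u_i^2\big]\ge0,\qquad\forall u\in U.\tag{31}$$

The set $U$ is compact in $\ell^2$ and $J$ is continuous. Choose a minimizer $u$ of largest norm.

The scaled shift $u'_0=0$, $u'_i=\rho u_{i-1}$ maps $U$ onto $U'=\{v\in U:v_1=0\}$ and multiplies $J$ by $\rho^2$. So $u'$ minimizes $J$ over $U'$, a set which contains the componentwise minimum $\min\{u,u'\}$. Comparing the terms of $J$ one by one gives

$$J(\max\{u,u'\})+J(\min\{u,u'\})\le J(u)+J(u').$$

Hence $\max\{u,u'\}$ also minimizes $J$ over $U$. By the choice of $u$, we have $u\ge u'$.

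Thus $\xi_i=u_i-\rho u_{i-1}\ge0$ for $i\ge1$. Moreover, $u_i=\sum_{j\le i}\rho^{i-j}\xi_j$ and $\sum_j\rho^{-j}\xi_j=\lim_i\rho^{-i}u_i\le1$. It follows that

$$\sum_i(u_i-u_{i-1})^2=\rho^{-1}\sum_i\xi_i^2-\delta\sum_iu_i^2,\qquad(1-\rho^2)\sum_iu_i^2=\sum_{i,j}\rho^{|i-j|}\xi_i\xi_j,$$

$$2(1-\rho^2)\sum_i\rho^iu_i=2\sum_j\rho^j\xi_j\ge\sum_{i,j}\big(\rho^{|i-j|}+\rho^{-|i-j|}\big)\xi_i\xi_j.$$

Together these give $(1-\rho^2)J(u)\ge\xi^TT\xi$. The last series converges absolutely, so it is nonnegative by Lemma 3(ii). This proves (31).

Now let $x$ be feasible and put $u_i=\rho^i-x_i$ for $0\le i\le M$. Summation by parts gives

$$2\big(f_M(x)-f_M(x^*)\big)=\sum_{i=1}^M\big[(u_i-u_{i-1})^2+2\delta\rho^iu_i\big]+2(1-\rho)\rho^Mu_M.\tag{32}$$

Extend $u$ to an element of $U$ by $u_{M+j}=\rho^ju_M$. Since $u_M\le\rho^M$, the terms of $J(u)$ with $i>M$ add up to at most

$$\frac{(1-\rho)^2u_M^2+2\delta\rho^{M+2}u_M}{1-\rho^2}\le\frac{(1-\rho)(1+2\rho)}{1+\rho}\rho^Mu_M\le2(1-\rho)\rho^Mu_M.$$

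So the right-hand side of (32) is at least $J(u)+\mu\|x-x^*\|^2$, and (31) completes the proof. ∎

THEOREM 3. *Let $\kappa=L/\mu\ge2$, and let $N,N'\ge0$ and $n\ge3N+N'+3$ be integers. Consider any deterministic method that is given $L$, $\mu$, $c$, and the starting point $0\in\mathbb R^n$. Suppose that it learns about $H$ and $\Omega$ only through at most $N$ products and $N'$ projections, at points of its choice. Then there is a problem (1) satisfying (4), with a unique solution $x^*\ne0$, for which the output $\hat x$ satisfies*

$$\|\hat x-x^*\|\ge\frac1{\sqrt2}\,\rho_*^{N+1}\|x^*\|.$$

PROOF. Let $M=2N+2$. For an $n\times M$ matrix $V$ with orthonormal columns $V_1,\dots,V_M$, put

$$H=VH_MV^T,\qquad c=-V_1,\qquad\Omega=\Big\{\sum_it_iV_i:0\le t_i\le\rho^i\Big\}.$$

By Lemma 4, this problem satisfies (4) and has the unique solution $x^*=\sum_i\rho^iV_i$. Its projection is

$$P_\Omega[x]=\sum_i\min\{\rho^i,\max\{0,V_i^Tx\}\}\,V_i.$$

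We choose the columns while the method runs. Fix $V_1$ at the start. Fix $V_{k+1}$ when the $k$th product is requested, and fix the remaining columns after the output is returned. Each new column is taken orthogonal to the earlier columns and to all points submitted so far, including the current query or output. This imposes at most $3N+N'+2<n$ linear conditions.

A submitted point is orthogonal to every column that was not fixed before its submission. Its projection therefore involves only columns already fixed. Since $H_M$ is tridiagonal, the $k$th product involves only $V_1,\dots,V_{k+1}$. So every answer can be given when requested, and all answers agree with the final problem.

The output is orthogonal to $V_{N+2},\dots,V_M$. Hence

$$\|\hat x-x^*\|^2\ge\sum_{i=N+2}^{2N+2}\rho^{2i}=\rho^{2N+2}\sum_{i=1}^{N+1}\rho^{2i}\ge\frac12\rho^{2N+2}\|x^*\|^2.\qquad∎$$

Theorems 2(i) and 3 show that $\rho_*$ is the smallest factor in (5) for deterministic methods on problems with a unique solution. Since $N'$ is arbitrary, additional projections do not improve the factor per product.

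## 5. A SELF-ADAPTIVE RULE

A bound on $\|H\|$ is usually easy to obtain, whereas $\mu$ depends on the geometry of $\Omega$ around the unknown solution. We therefore keep $L$ and adjust an estimate $\tilde\kappa$ of $\kappa$ by monitoring the residual. Below, $\rho(\cdot)$ stands for $\rho_*(\cdot)$ or $\hat\rho(\cdot)$, used with the corresponding weights of Theorem 2. Both functions are continuous and increasing on $[2,\infty)$.

**The Method with a Self-Adaptive Rule**

STEP 0. Take $\tilde x\in\mathbb R^n$ and a tolerance $\epsilon$ with $\ln(1/\epsilon)\ge1$. Put $\tau=(\ln(1/\epsilon))^{-1/3}$, $x:=\tilde x$, and $\tilde\kappa:=2$.

STEP 1. Stop if $\|e(x)\|\le\epsilon\|e(\tilde x)\|$.

STEP 2. Let $\rho=\rho(\tilde\kappa)$, and let $k$ be the least integer with

$$14\sqrt{\tilde\kappa}\,\rho^k\le(1-\rho)\exp(-1/\tau).$$

Run $k$ iterations of the multistep method from $x-e(x)$, with $\tilde\kappa$ in place of $\kappa$. Call the result $x'$.

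STEP 3. If $\|e(x')\|\le\exp(-1/\tau)\|e(x)\|$, set $x:=x'$. Otherwise set $\tilde\kappa:=(1+\tau)\tilde\kappa$. Return to Step 1.

THEOREM 4. *Assume (4), with $L$ known and $\mu$ unknown. If $\rho(\cdot)=\rho_*(\cdot)$, assume also that the solution is unique. Then the method stops after at most*

$$(1+o(1))\,\frac{\ln(1/\epsilon)}{\ln(1/\rho(\kappa))}\qquad(\epsilon\to0)$$

*products and as many projections. The $o(1)$ term depends only on $\kappa$ and $\epsilon$.*

PROOF. Taking $w=P_S[x]$ in (29) gives $\|e(x)\|\le2\operatorname{dist}(x,S)$ for every $x$. Next, let $\Delta=f(x-e(x))-f^*$ and take $w=P_S[x-e(x)]$. By (29) and (4),

$$\Delta\le L\|e(x)\|\sqrt{2\Delta/\mu}+\frac L2\|e(x)\|^2\le\frac\Delta2+\Big(\kappa+\frac12\Big)L\|e(x)\|^2.$$

Hence $\Delta\le3\kappa L\|e(x)\|^2$. Applying (4) once more, we obtain

$$\tfrac12\|e(x)\|\le\operatorname{dist}(x,S)\le(1+\sqrt6\,\kappa)\|e(x)\|.\tag{33}$$

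If $\tilde\kappa\ge\kappa$, then (4) holds with growth constant $L/\tilde\kappa$, and Theorem 1 gives

$$\|e(x')\|\le\frac{8\sqrt{3\tilde\kappa}}{1-\rho}\rho^k\|e(x)\|\le\exp(-1/\tau)\|e(x)\|.$$

So the test in Step 3 can fail only when $\tilde\kappa<\kappa$. Consequently $\tilde\kappa\le(1+\tau)\kappa$ throughout, and at most $1+2\tau^{-1}\ln\kappa$ cycles fail. Since $\ln(1/\epsilon)=\tau^{-3}$, at most $1+\tau^{-2}$ cycles succeed.

Each cycle uses $k+1$ products and as many projections, where

$$k+1\le\frac{\tau^{-1}}{\ln\big(1/\rho((1+\tau)\kappa)\big)}+O(1)$$

and the $O(1)$ term depends only on $\kappa$. Multiplying by the number of cycles and using the continuity of $\rho(\cdot)$ proves the assertion. ∎

REMARK 4. By (33), Theorem 3 also bounds the work needed to reduce the residual. For problems with a unique solution, the self-adaptive method thus has the same leading worst-case cost as the best deterministic method that is given $\mu$.

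## 6. CONCLUDING REMARKS

For problem (1) with quadratic growth at a unique solution, we have determined the best dimension-free convergence factor of deterministic methods based on products and projections. A method with cosine weights attains it, and a discrete obstacle problem shows that it cannot be improved. Not knowing the growth constant costs only lower-order terms. The results are worst-case statements in exact arithmetic, and no numerical tests have been made.

Two questions remain open. The first is whether $\rho_*$ can be attained for arbitrary solution sets, where our guarantee requires about 15% more iterations than the lower bound for large $\kappa$. The second is whether it can be attained with a bounded number of stored vectors, since the cosine weights use about $\frac\pi2\sqrt\kappa$ of them.
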